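# An Exponential Lower Bound for Constraint-Based Discovery of Sparse Linear Models with Feedback and Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed mixed graphs describe linear causal models with feedback and latent confounding, and their conditional independencies are given by $m$-separation. If only one of the two phenomena is present, Markov equivalence can be tested in polynomial time, and sparse models can be learned with polynomially many independence tests. We show that the combination behaves differently. Our main result is an unconditional bound for graphs with $n$ vertices in which every vertex has at most 10 neighbors and 14 ancestors. Finding a single identifiable arrowhead requires $2^{\Omega(n)}$ queries. This holds even for a learner that has unlimited computing time and, besides testing independencies, may propose graphs and receive adversarially chosen counterexamples. If arbitrary circuits may be proposed, polynomial-time learning remains impossible, provided that pseudorandom functions exist in $\mathsf{NC}^1$. Moreover, Markov equivalence is coNP-complete already when all directed cycles are disjoint and of length two. For graphs with $k$ feedback components it can be tested in time $O(2^k n^4)$.

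## 1 INTRODUCTION

Constraint-based causal discovery infers a causal graph from the conditional independence (CI) statements of a distribution [Spirtes et al., 2000]. Graphs that encode the same statements are called *Markov equivalent* and cannot be told apart in this way. Two algorithmic questions therefore arise for every class of graphs. Can Markov equivalence be tested efficiently? And can the equivalence class of a sparse graph be learned from few CI tests?

For acyclic models with latent confounders, both answers are positive. Such models are represented by maximal ancestral graphs (MAGs). Wienöbst et al. [2022] test their equivalence in cubic time, and Claassen et al. [2013] learn MAGs of bounded degree with polynomially many tests. Both answers are also positive for linear models that have feedback but no confounders [Richardson, 1996a,b].

Many systems have both features, the classical example being simultaneous linear equations with correlated errors. They are described by *directed mixed graphs* (DMGs), which may contain directed cycles as well as bidirected edges. To our knowledge, both questions have remained open for DMGs.

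The main contribution of this paper is a negative answer to the second question, in a model that is generous to the learner. The learner has an error-free CI oracle and unlimited computing time. It may also *propose* a graph at any time. It is then told that the graph is Markov equivalent to the truth, or it is shown a statement on which the graph is wrong. These are the equivalence queries of Angluin [1988], and they formalize the practice of criticizing and revising a model. We prove that, against worst-case counterexamples, $2^{\Omega(n)}$ queries are necessary even if degrees and numbers of ancestors are bounded by constants (Theorem 4.1). Up to the constant in the exponent, nothing is better than testing every statement. The bound applies to a single causal conclusion: the learner knows that one of two variables causes the other, the CI statements determine which, and only this bit is requested.

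We complement this bound with three results.

- Markov equivalence is coNP-complete for sparse DMGs whose directed cycles are disjoint and have length two (Theorem 5.3).
- Allowing proposals other than graphs does not lead to a polynomial-time learner, under a standard cryptographic assumption (Theorem 6.1).
- With $k$ feedback components, equivalence can be tested in time $O(2^kn^4)$. Under the Exponential Time Hypothesis, the factor $2^k$ cannot be replaced by $2^{o(k)}$ (Corollary 7.2).

All lower bounds rest on one effect. In the graph $x\to a\rightleftarrows b\leftarrow y$, the vertices $x$ and $y$ are separated by $\{a,b\}$ [Spirtes, 1995]. A feedback component thus acts like a switch with several poles: conditioning on it activates several colliders at once without connecting them to each other. We use some of the poles to carry a secret path and the others to conceal all proper parts of this path.

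Our results concern $m$-separation, the appropriate criterion for linear models. They do not apply to $\sigma$-separation, which is used for general nonlinear models. The query bounds concern methods that access the distribution only through CI statements.

## 2 PRELIMINARIES

A DMG $G=(V,E)$ with $n=|V|$ has directed edges $u\to v$ and bidirected edges $u\leftrightarrow v$ between distinct vertices. Directed cycles and several edges between the same pair are allowed. We write $Pa(v)$, $Si(v)$ and $An(v)$ for the parents, siblings (neighbors via $\leftrightarrow$) and ancestors of $v$, with $v\in An(v)$, and extend this notation to sets. A set $A$ is *ancestral* if $An(A)=A$. The *districts* of a DMG are the connected components of its bidirected part.

A *feedback component* is a strongly connected component of the directed part with at least two vertices. It is a *block* if $u\to v$ holds for all distinct $u,v$ in it. A DMG is *$r$-bounded* if every vertex has at most $r$ neighbors and at most $r$ ancestors.

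**Separation.** An inner vertex of a path is a *collider* if both of its edges on the path have an arrowhead at it. A *statement* is a triple $(x,y\mid Z)$ with $x\ne y$ and $Z\subseteq V\setminus\{x,y\}$. Its *order* is $|Z|$. It *holds* in $G$ if $Z$ $m$-separates $x$ and $y$, that is, if no path between them has all colliders in $An(Z)$ and all non-colliders outside $Z$. The resulting assignment of truth values is the *model* of $G$. Two DMGs are *Markov equivalent* if they have the same model. The statements that hold in $G$ are exactly the pairwise CIs of a linear Gaussian system on $G$ with generic parameters [Spirtes et al., 1998, Koster, 1999].

For a set $\Delta$ let $cl(\Delta)=\Delta\cup Pa(\Delta)$. For an ancestral set $A$, the *augmented graph* $H_G(A)$ is the undirected graph on $A$ formed by the cliques $cl(\Delta)$, where $\Delta$ ranges over the districts of $G[A]$. Equivalently, two vertices are adjacent in $H_G(A)$ if they are joined in $G[A]$ by a path whose inner vertices are all colliders. For ancestral sets $A\subseteq A'$ we have $H_G(A)\subseteq H_G(A')$.

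**Fact 2.1.** *The statement $(x,y\mid Z)$ holds in a DMG $G$ if, and only if, $Z$ separates $x$ from $y$ in $H_G(An(\{x,y\}\cup Z))$.*

This is the moralization criterion, which remains valid in the presence of cycles [Spirtes, 1995, Forré and Mooij, 2017]. The form above is obtained by replacing each bidirected edge with a hidden common parent. We call $x$ and $y$ *dependent* if $(x,y\mid\emptyset)$ fails, and *independent* otherwise. The following consequences are immediate.

**Fact 2.2.** *In every DMG $G$:*

*(a) If $A$ is ancestral and $x,y\in A$, then $(x,y\mid A\setminus\{x,y\})$ holds if, and only if, $x$ and $y$ are nonadjacent in $H_G(A)$.*

*(b) If $(x,y\mid Z)$ holds and $(x,y\mid Z\cup\{v\})$ fails, then $v\notin An(\{x,y\}\cup Z)$.*

*(c) If $v\in An(w)$, and $t\neq w$ is equal to or dependent on $v$, then $t$ and $w$ are dependent.*

The next lemma lets us add a directed edge without changing the model.

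**Lemma 2.3.** *Let $u\leftrightarrow u'$ be childless vertices of $G$ with $Pa(u')\subseteq Pa(u)$ and $Si(u')\subseteq Si(u)\cup\{u\}$. Then adding $u'\to u$ yields a Markov equivalent DMG.*

*Proof.* Consider a statement $(x,y\mid Z)$ and let $A=An_G(\{x,y\}\cup Z)$. If $u\notin A$, the new edge is irrelevant. If $u,u'\in A$, they share a district, so no clique changes. Otherwise the set of ancestors grows by $u'$ alone. This vertex joins the district of $u$ without bringing new parents or connecting it to another district. The augmented graph thus gains one vertex, whose neighbors already form a clique. This does not affect whether $Z$ separates $x$ from $y$. □

**Queries.** A *learner* knows $V$ and accesses an unknown DMG $G^*$ through two kinds of queries. A *test* returns the truth value of a statement in $G^*$. In a *proposal*, the learner submits an arbitrary DMG $G$ on $V$. A *teacher* then either confirms that $G$ is Markov equivalent to $G^*$ or returns a statement on which the two graphs differ. The learner has to succeed whichever valid counterexamples the teacher picks. We study the following problems.

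**Problem 2.4** (DMG-LEARNING).

*Instance:* Access to a DMG $G^*$ through tests and proposals.
*Task:* Determine the Markov equivalence class of $G^*$.

**Problem 2.5** (DMG-EQUIVALENCE).

*Instance:* Two DMGs on the same vertex set.
*Question:* Do they have the same model?

## 3 HISTORY

Markov equivalence of MAGs was characterized by Spirtes and Richardson [1996]. Polynomial-time tests are due to Ali et al. [2009] and Hu and Evans [2020]. The latter also convert acyclic DMGs into equivalent MAGs in time $O(n^4)$. A constructive form of the original criterion gave the first part of the following theorem.

**Theorem 3.1** ([Wienöbst et al., 2022, Claassen et al., 2013]). *Markov equivalence of MAGs can be decided in time $O(n^3)$. The equivalence class of a MAG of bounded degree can be learned with polynomially many tests.*

Feedback without confounding is similarly well understood. See also Claassen and Mooij [2023] for a simpler equivalence test.

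**Theorem 3.2** ([Richardson, 1996a,b]). *Markov equivalence of directed, possibly cyclic graphs can be decided in polynomial time. The equivalence class of such a graph of bounded degree can be learned with polynomially many tests.*

For feedback and confounding together, Hyttinen et al. [2013] gave a complete method based on satisfiability solving, which may use all tests. Kook and Mogensen [2026] approach exact graph learning by integer programming. The algorithm of Strobl [2019] is sound but has no completeness guarantee. Under $\sigma$-separation, the usual FCI algorithm is sound and complete [Mooij and Claassen, 2020].

Exponential lower bounds on the number of tests are known for DAGs with large cliques [Zhang et al., 2024, Franquesa Monés et al., 2026]. They are exponential in the clique size, so they say nothing about sparse graphs, and they do not allow proposals. Markov equivalence is known to be coNP-complete for graphs of stochastic processes under $\mu$-separation, a different and asymmetric criterion [Mogensen and Hansen, 2022, Mogensen, 2023].

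We borrow two strategies from learning theory. One is to answer queries according to an object that lies outside the class but cannot be excluded by few answers [Angluin, 1988, Hegedüs, 1995, Hellerstein et al., 1996]. The other is to embed cryptographic functions in the class [Kharitonov, 1993, Angluin and Kharitonov, 1995]. In both cases, the difficulty here is that the learner may test *every* statement, including those about the inner vertices of a construction.

## 4 AN EXPONENTIAL LOWER BOUND FOR LEARNING DMGS

**Theorem 4.1.** *Let $n\ge 35$ and $m=\lfloor (n-12)/23\rfloor$. There are DMGs $G_{\sigma,c}$, for $\sigma\in\{0,1\}^m$ and $c\in\{0,1\}$, on a common set of $n$ vertices containing $u_0$ and $u_1$, with the following properties.*

*(I) Every vertex has at most 10 neighbors and 14 ancestors. Every feedback component has at most four vertices.*

*(II) $G_{\sigma,c}$ contains the edge $u_{1-c}\to u_c$, and $u_c$ is not an ancestor of $u_{1-c}$ in any Markov equivalent DMG.*

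*(III) Every randomized learner that determines $c$ with probability at least $2/3$, for each of these graphs and each teacher, makes at least $2^m/3$ queries in the worst case.*

By (II), the equivalence class determines $c$, so (III) also bounds DMG-LEARNING. There are only $O(n^22^n)$ statements. Hence the query complexity of this problem on 14-bounded DMGs is $2^{\Theta(n)}$.

### The construction

We arrange blocks on levels $0,\dots,3m+1$ as in Table 1. Some vertices of a block are *tagged*. Each tagged vertex has a private additional parent, its *tag*, which has no other edge. A block together with its tags is a *unit*.

| Block $B$ | Level | Tagged vertices | Untagged vertices |
|---|---|---|---|
| $K_0$ | $0$ | $a(B),b(B)$ | $f(B)$ |
| $X_i^0$ and $X_i^1$ | $3i-2$ | $a(B),b(B)$ | $f(B)$ |
| $J_i$ | $3i-1$ | $a(B),b(B)$ | $f_0(B),f_1(B)$ |
| $K_i$ | $3i$ | $a(B),b(B),d(B)$ | $f(B)$ |
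| $T$ | $3m+1$ | $a(B),b(B)$ | $f(B)$ |

*Table 1: The blocks of the construction, where $1\le i\le m$.*

We add two *twins* $u_0,u_1$, each with the parents $a(K_m)$ and $a(T)$. This gives $23m+12$ vertices, and we fill up to $n$ with isolated ones. The *frame* $P$ consists of the directed edges described so far and the following bidirected edges:

- $a(B)\leftrightarrow a(B')$ if the levels of $B,B'$ differ by 2 or 3 and neither block is $T$;
- $b(B)\leftrightarrow b(B')$ if the levels of $B,B'$ differ by 2 or 3 and neither block is $K_0$;
- $a(X_i^0)\leftrightarrow d(K_i)\leftrightarrow b(X_i^1)$ for $1\le i\le m$;
- $u_0\leftrightarrow u_1$, and $b(K_m)\leftrightarrow u_e\leftrightarrow b(T)$ for $e\in\{0,1\}$.

The *wire* for $\sigma$ consists of the edge $f(K_m)\leftrightarrow f(T)$ and, for $1\le i\le m$ and $e\in\{0,1\}$, the edges

$$f(K_{i-1})\leftrightarrow f(X_i^e)\leftrightarrow f_e(J_i)\qquad\text{and}\qquad f_{\sigma_i}(J_i)\leftrightarrow f(K_i).$$

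The wire is a tree on the untagged block vertices, and each of its edges joins consecutive levels. Its path from $K_0$ to $T$ visits exactly the blocks in

$$\mathcal B_\sigma=\{K_0,T\}\cup\{X_i^{\sigma_i},J_i,K_i : 1\le i\le m\}.$$

Let $G^-_{\sigma,c}$ consist of the frame, the wire and the edge $f(T)\leftrightarrow u_c$. Adding $u_{1-c}\to u_c$ gives $G_{\sigma,c}$. By Lemma 2.3 these two graphs have the same model, so we analyze the former. It has the same ancestral sets as $P$.

Property (I) follows by inspection. The largest degree occurs at $a(X_i^0)$ and $b(X_i^1)$, which have two neighbors in their block, one tag and at most seven siblings. The largest set of ancestors is that of $u_c$. It consists of the twins and the units of $K_m$ and $T$.

### The phantom model

We now define a model that does not depend on $\sigma$ or $c$. For an ancestral set $A$ of $P$, let $\mathcal B(A)$ be the set of blocks contained in $A$. Let $H^\circ(A)$ arise from $H_P(A)$ by adding all edges

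- between any two blocks of $\mathcal B(A)$ on consecutive levels, and
- between $X_i^0$ and $X_i^1$ whenever $X_i^0,X_i^1,K_{i-1}\in\mathcal B(A)$.

In the *phantom model*, $(x,y\mid Z)$ holds if $Z$ separates $x$ from $y$ in $H^\circ(A)$, where $A=An_P(\{x,y\}\cup Z)$. We call $\mathcal B(A)$ the *block set* of the statement.

**Lemma 4.2.** *Let $A$ be ancestral in $P$ and let $G=G^-_{\sigma,c}$.*

*(a) If $\mathcal B(A)\ne\mathcal B_\sigma$, then $H_G(A)=H^\circ(A)$. Hence $G_{\sigma,c}$ agrees with the phantom model on every statement whose block set is not $\mathcal B_\sigma$.*

*(b) If $\mathcal B(A)=\mathcal B_\tau$ for some $\tau\in\{0,1\}^m$, then no vertex of $K_0$ is adjacent in $H^\circ(A)$ to a vertex of $T$ or to a twin.*

*Proof.* We use throughout that $cl(\Delta)$ contains every block that $\Delta$ meets.

(a) The graph $G$ contains $P$, a wire edge between any two blocks on consecutive levels, and the paths $f(X_i^0)\leftrightarrow f(K_{i-1})\leftrightarrow f(X_i^1)$. Thus $H^\circ(A)\subseteq H_G(A)$.

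For the converse, note that every district of $G[A]$ is a district of $P[A]$ or a component of the wire restricted to $A$, with one exception. If $u_c\in A$, the wire component of $f(T)$ is merged with the district of $u_c$ in $P[A]$.

Let $\Gamma$ be a wire component. Then $cl(\Gamma)$ is the union of the blocks met by $\Gamma$, and their levels form an interval. We show that any two such blocks $B,B'$ are completely joined in $H^\circ(A)$.

1. If they are on the same level, they are $X_i^0$ and $X_i^1$. The wire path between them passes through $K_{i-1}$, so they are joined by definition.
2. If they are on consecutive levels, they are also joined by definition.
3. Suppose that their levels differ by at least two and $\{B,B'\}\neq\{K_0,T\}$. The difference is a sum of twos and threes, and every level in between has a block in $A$. So $P[A]$ contains a bidirected path from $a(B)$ to $a(B')$ if neither block is $T$, and from $b(B)$ to $b(B')$ otherwise.
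4. Suppose that $\Gamma$ meets $K_0$ and $T$. Then $\mathcal B(A)\supseteq\mathcal B_\sigma$. The inclusion is strict, so $A$ contains both $X_i^0$ and $X_i^1$ for some $i$. In $P[A]$, a bidirected path leads from $a(K_0)$ to $a(X_i^0)$; for $i=1$ it passes through $a(K_1)$. It continues through $d(K_i)$ to $b(X_i^1)$ and from there to $b(T)$. Hence $a(K_0)$ and $b(T)$ share a district of $P[A]$.

It remains to treat the merged district. Let $u_c\in A$, let $\Gamma$ be the wire component of $f(T)$, and let $\Pi$ be the district of $u_c$ in $P[A]$. Then $b(K_m),b(T)\in\Pi$. If $\Gamma$ meets a block $B\ne K_0$, all higher levels have a block in $A$. Going up in steps of two, we reach $b(K_m)$ or $b(T)$ from $b(B)$, so $b(B)\in\Pi$. If $\Gamma$ meets $K_0$, then $a(K_0)\in\Pi$ by case 4. Therefore $cl(\Gamma)\subseteq cl(\Pi)$, and the merged district has the clique $cl(\Pi)$, which already belongs to $H_P(A)$.

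(b) For each $i$, only one of $X_i^0,X_i^1$ lies in $A$, so $d(K_i)$ has just one sibling in $P[A]$. The district of $a(K_0)$ in $P[A]$ thus consists of $a$- and $d$-vertices outside $T$. The vertices $b(K_0)$ and $f(K_0)$ have no siblings in $P$. Since $K_0$ has no children outside itself, these three districts yield the only cliques of $H_P(A)$ that meet $K_0$. These cliques consist of tags and of blocks other than $T$. The edges added in $H^\circ(A)$ join $K_0$ only to level 1. □

**Lemma 4.3.** *The graphs $G_{\sigma,c}$ satisfy (II).*

*Proof.* Let $G=G^-_{\sigma,c}$, let $A$ consist of $u_{1-c}$ and the units of $\mathcal B_\sigma$, and put $x=f(K_0)$ and $Z=A\setminus\{x,u_{1-c}\}$. As $u_c\notin A$, every district of $G[A]$ is a district of $P[A]$ or a wire component. The clique of a wire component contains no twin. By Lemma 4.2(b), $x$ and $u_{1-c}$ are therefore nonadjacent in $H_G(A)$, and $(x,u_{1-c}\mid Z)$ holds.

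On the other hand, $G[A\cup\{u_c\}]$ contains the path $x\leftrightarrow\dots\leftrightarrow f(T)\leftrightarrow u_c\leftrightarrow u_{1-c}$. So $(x,u_{1-c}\mid Z\cup\{u_c\})$ fails. Now apply Fact 2.2(b) to any DMG with the same model. □

If some graph had the phantom model, the learner could propose it, and any counterexample would reveal $\sigma$. The tags rule this out. They force every candidate to contain a wire from $K_0$ to $T$.

**Lemma 4.4.** *The phantom model is not the model of any DMG.*

*Proof.* Assume that it is the model of $G$.

*Step 1: Every unit is ancestral in $G$, and tags have no parents.* In the phantom model, a tag is dependent on all vertices of its block, and the tags of $K_m$ and $T$ are dependent on the twins. A tag is independent of all other tags and of all vertices of other units. A padding vertex is independent of every other vertex.

Let $U$ be a unit and $v\notin U$. There is a tag or padding vertex $t\notin U$ that is equal to or dependent on $v$. Since $t$ is independent of every vertex of $U$, Fact 2.2(c) gives $v\notin An_G(U)$. Next, let $t$ be a tag of $U$ and $v\in U\setminus\{t\}$. Some tag $t'\ne t$ of $U$ is equal to or dependent on $v$. As $t'$ is independent of $t$, we get $v\notin An_G(t)$.

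Every union $A$ of units is now ancestral in both $G$ and $P$. Comparing the statements $(x,y\mid A\setminus\{x,y\})$ shows that $H_G(A)=H^\circ(A)$ for these sets.

*Step 2: Every block has few free vertices.* Call a block vertex $v$ *free* if $G$ has no edge $t\to v$ or $t\leftrightarrow v$ from a tag $t$ of its unit $U$. In $H^\circ(U)$, each tag is adjacent to the block and to no other tag. So in $G$ each tag has an edge to a vertex of the block. By Step 1, this edge has an arrowhead at the block vertex. Two tags cannot point into the same vertex, since they would then be adjacent in $H_G(U)$. Consequently, each $J_i$ has at most two free vertices, and every other block has at most one.

*Step 3: Blocks on consecutive levels are joined by a bidirected edge between free vertices.* Let $B,B'$ be such blocks, with units $U,U'$. The frame has no bidirected edge inside $U\cup U'$. Hence, in $H^\circ(U\cup U')$, the two blocks are joined, while each tag is adjacent only to its own block. It follows that $G$ has an edge between $U$ and $U'$. This edge is bidirected because both units are ancestral. Its end in $U$ is neither a tag nor a vertex into which a tag of $U$ points. Otherwise that tag would be adjacent to a vertex of $U'$ in $H_G(U\cup U')$. So this end is free, and by symmetry the other end is free as well.

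*Step 4: $G$ contains a wire.* By Steps 2 and 3, every block other than the $J_i$ has exactly one free vertex. Let $A$ be the union of the units of $X_i^0$, $X_i^1$ and $J_i$. There is no edge between $X_i^0$ and $X_i^1$ in $H^\circ(A)$. Thus the free vertices of these two blocks are siblings of *different* free vertices of $J_i$, and $J_i$ has no further free vertex. The free vertex of $K_i$ is a sibling of one of the two. Choose $\tau_i$ such that the free vertices of $K_i$ and $X_i^{\tau_i}$ have a common sibling in $J_i$.

Concatenating these edges and those from Step 3 gives a bidirected path from $K_0$ to $T$ within the blocks of $\mathcal B_\tau$. Its ends are adjacent in $H_G(A')=H^\circ(A')$, where $A'$ is the union of the units of $\mathcal B_\tau$. This contradicts Lemma 4.2(b). □

*Proof of Theorem 4.1.* Only (III) remains. By Lemma 4.4, we can fix for every DMG $G$ a statement $\varphi(G)$ on which $G$ differs from the phantom model. Our teacher answers the proposal $G$ with $\varphi(G)$ whenever this is a valid counterexample. Otherwise it gives an arbitrary valid answer.

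Consider a learner that makes at most $Q<2^m$ queries, and fix its random choices. Run it for up to $Q$ queries, answering tests by the phantom model and each proposal $G$ by $\varphi(G)$. At most $Q$ statements occur in this run, and each has the block set $\mathcal B_\sigma$ for at most one $\sigma$. For every other $\sigma$ and both values of $c$, Lemma 4.2(a) shows that the real run on $G_{\sigma,c}$ is identical to this one. The learner's answer is then wrong for at least one value of $c$.

For uniformly random $(\sigma,c)$, the success probability is therefore at most $\frac12+Q/2^{m+1}$. This bound survives averaging over the learner's random choices. It reaches $2/3$ only if $Q\ge 2^m/3$. □

The phantom model also shows that the models of DMGs cannot be described by short rules.

**Corollary 4.5.** *Let $n$ and $m$ be as in Theorem 4.1. Consider any set of Boolean conditions on the truth values of statements whose common solutions are exactly the models of DMGs on $V$. Then one of these conditions involves at least $2^m$ statements.*

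*Proof.* By Lemma 4.4, the phantom model violates some condition. Suppose that it involves fewer than $2^m$ statements. Then some $\mathcal B_\sigma$ is not among their block sets. By Lemma 4.2(a), the DMG $G_{\sigma,0}$ violates the condition too, a contradiction. □

## 5 TESTING MARKOV EQUIVALENCE OF DMGS

For the computational lower bounds, a simpler construction without tags suffices.

**Definition 5.1.** *A* ladder *has levels $0,\dots,m$ with one to three blocks each, and every block $B$ has two distinguished vertices $a(B),b(B)$. Some pairs of blocks are declared to be in* conflict, *including all pairs on the same level. Two blocks are* linked *if they are in conflict or on consecutive levels. Besides the blocks, the* frame *$P$ of the ladder has vertices $s,u_0,u_1$ and the edges*

- *$a(B)\leftrightarrow a(B')$ and $b(B)\leftrightarrow b(B')$ for linked blocks;*
- *$a(B)\leftrightarrow b(B')$ and $b(B)\leftrightarrow a(B')$ for blocks in conflict;*
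- *$s\to a(B)$ for $B$ on level $0$;*
- *$u_0\leftrightarrow u_1$, and $u_0\leftrightarrow b(B)\leftrightarrow u_1$ for $B$ on level $m$.*

*A* $c$-wiring *is a DMG that arises from $P$ by adding bidirected edges between blocks on consecutive levels, and between $u_c$ and blocks on level $m$. A* transversal *is a set $\{B_0,\dots,B_m\}$ of one block per level with no two in conflict.*

We again call $u_0$ and $u_1$ twins. By Lemma 2.3, adding $u_{1-c}\to u_c$ to a $c$-wiring does not change its model.

**Lemma 5.2.** *Let $G$ be a $c$-wiring and $A$ an ancestral set. Suppose that the blocks in $A$ form a transversal $\{B_0,\dots,B_m\}$ and that $a(B_0)$ and $b(B_m)$ share a district of $G[A]$. Then $H_G(A)$ arises from $H_P(A)$ by joining $s$ to the twins in $A$. In all other cases, $H_G(A)=H_P(A)$.*

*Proof.* Group the blocks in $A$ into connected components of the relation "linked". In $P[A]$, the $a$-vertices of a component share a district, and so do its $b$-vertices. Hence every component is a clique of $H_P(A)$. The level-0 blocks in $A$ lie in a single component, to which $s$ is completely joined. The same holds for the level-$m$ blocks and the twins in $A$, which are also adjacent to each other.

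A district of $G[A]$ meets the blocks of at most one component. If it meets a block, its clique can contain $s$ only if the component includes level 0. Likewise, its clique can contain a twin only if the component includes level $m$. So every edge of $H_G(A)$ that is missing in $H_P(A)$ joins $s$ to a twin, and such an edge requires a component that includes both extreme levels.

If this component contains a conflict, its $a$- and $b$-vertices share a district of $P[A]$, so the edges are already present in $H_P(A)$. Otherwise the component is a transversal. It then comprises all blocks in $A$, as any further block would be in conflict with one of its members. In this case the only child of $s$ in $A$ is $a(B_0)$, and the twins in $A$ lie in the district of $b(B_m)$. The claim follows. □

Note that $s$ is not adjacent to a twin in $H_P(A)$ if the blocks in $A$ form a transversal. The next reduction adapts the hardness proof for paths that avoid forbidden pairs [Gabow et al., 1976].

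**Theorem 5.3.** *DMG-EQUIVALENCE is coNP-complete. Moreover, given a DMG $G$ and vertices $u,v$, it is NP-hard to decide whether $u$ is a non-ancestor of $v$ in all DMGs equivalent to $G$. Both claims hold for 20-bounded inputs whose directed cycles are vertex-disjoint and of length two.*

*Proof.* A statement on which two graphs differ can be verified in polynomial time by Fact 2.1. So the problem is in coNP.

Let $\psi$ be a CNF formula with at most three literals per clause and at most three occurrences of each variable. Satisfiability of such formulas is NP-complete [Tovey, 1984]. Build a ladder with one level per clause and one block $\{a(B),b(B)\}$ per literal of that clause. Two blocks are in conflict if they belong to the same clause or to complementary literals. A transversal exists if, and only if, $\psi$ is satisfiable.

For $c\in\{0,1\}$, let $G_c$ be the frame together with $u_{1-c}\to u_c$ and the edges $u_c\leftrightarrow a(B)$ for all $B$ on the last level. Each block is in conflict with at most four others, so all degrees are at most 17. Every vertex has at most three ancestors, and the only directed cycles are the blocks.

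If $\psi$ is unsatisfiable, both graphs have the model of $P$ by Lemmas 2.3 and 5.2. In particular, $G_0$ is equivalent to a graph containing $u_0\to u_1$.

If $\psi$ is satisfiable, let $Z$ be the union of the blocks of a transversal. The $a$- and $b$-vertices in $Z$ are connected by a bidirected path only when $u_c$ is present. Hence $(s,u_{1-c}\mid Z)$ holds in $G_c$, whereas $(s,u_c\mid Z)$ and $(s,u_{1-c}\mid Z\cup\{u_c\})$ fail. Thus $G_0$ and $G_1$ are not equivalent. By Fact 2.2(b), $u_0$ is a non-ancestor of $u_1$ in every DMG equivalent to $G_0$. □

Unless $\mathsf P=\mathsf{NP}$, no efficiently checkable criterion in the style of Wienöbst et al. [2022] therefore extends to graphs with reciprocal edges. Under the same assumption, no polynomial-time procedure finds all invariant arrowheads, even when it is given the true graph.

## 6 A DIFFERENT KIND OF PROPOSAL

The proof of Theorem 4.1 uses that proposals are graphs. One may hope that some other representation of models behaves better. Let us therefore allow the learner to propose any Boolean circuit that maps statements to truth values.

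With unlimited time, $O(n^2)$ proposals now suffice. The learner proposes the majority vote of all DMGs that are consistent with the answers so far, and each counterexample halves their number [Angluin, 1988]. So any obstacle must be computational.

We assume that there are *pseudorandom functions in $\mathsf{NC}^1$*. This means that there are distributions over keys $\kappa$, and circuits $F_\lambda(\kappa,x)$ of fan-in two and depth $O(\log\lambda)$ with $x\in\{0,1\}^\lambda$, with the following property. No oracle circuits of size polynomial in $\lambda$ distinguish $F_\lambda(\kappa,\cdot)$ from a uniformly random Boolean function with non-negligible advantage. Such functions exist under the non-uniform decisional Diffie–Hellman assumption [Naor and Reingold, 2004].

**Theorem 6.1.** *Assume that there are pseudorandom functions in $\mathsf{NC}^1$. Then no randomized polynomial-time learner with tests and circuit proposals finds a circuit for the model of $G^*$ with probability at least $2/3$ for every 20-bounded DMG $G^*$ and every teacher.*

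*Proof.* By Barrington's theorem [1989], the function $g=F_\lambda(\kappa,\cdot)$ has a program of polynomial length $m$ of the following form. Instruction $j$ consists of an index $i_j$ and two permutations $\pi_j^0,\pi_j^1$ of $\{1,\dots,5\}$. We have $g(x)=1$ if, and only if, applying $\pi_1^{x_{i_1}},\dots,\pi_m^{x_{i_m}}$ in this order maps 1 to 1.

We may assume that $m$ and the indices do not depend on $\kappa$. To this end, take one program for $F_\lambda$ and turn each instruction that reads a key bit into one that reads $x_1$ and has two equal permutations. By adding identity instructions, we also ensure that every variable is read.

Build a ladder with a single block $B_0$ of two vertices on level 0. Level $j\ge1$ has blocks $B_j^0,B_j^1$, each with five further vertices $\ell_1,\dots,\ell_5$. Besides the conflicts within levels, $B_j^e$ is in conflict with $B_{j'}^{1-e}$ if $j'$ is the next instruction that reads the same variable. The transversals correspond exactly to the inputs $x$. Let $Z_x$ be the union of the blocks in the transversal of $x$. The frame $P$ does not depend on the key.

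Let $G^*$ be the 1-wiring that adds the following edges, for all $e,e'\in\{0,1\}$, $p\in\{1,\dots,5\}$ and $2\le j\le m$:

$$a(B_0)\leftrightarrow \ell_{\pi_1^e(1)}(B_1^e),\qquad \ell_p(B_{j-1}^{e'})\leftrightarrow\ell_{\pi_j^e(p)}(B_j^e),\qquad \ell_1(B_m^e)\leftrightarrow u_1 .$$

This graph is 20-bounded. Within $Z_x$, the $\ell$-vertices form five disjoint bidirected paths. One is attached to $a(B_0)$ and one to $u_1$, and these two coincide exactly if $g(x)=1$.

By Lemma 5.2, $H_{G^*}(A)$ thus differs from $H_P(A)$ exactly if the blocks in $A$ form the transversal of some $x$, $u_1\in A$ and $g(x)=1$. The additional edges are then those between $s$ and the twins in $A$. Consequently, every test can be answered from $P$ and at most one value of $g$. Furthermore, the statement $\varphi_x=(s,u_1\mid Z_x)$ holds if, and only if, $g(x)=0$.

Suppose that a learner as in the theorem exists. We may assume that it proposes its final circuit. Given an oracle for an arbitrary function $g$, we run the learner for its polynomial time bound and answer tests as just described. For each proposed circuit, we draw $\lambda$ uniform inputs $x$ and compare the circuit's value on $\varphi_x$ with the value prescribed by $g(x)$. If all of them agree, we stop and accept. Otherwise we return one of the wrong statements as a counterexample. If the run ends without acceptance, we reject.

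If $g=F_\lambda(\kappa,\cdot)$, all our answers are valid for $G^*$, so we accept with probability at least $2/3$. Now let $g$ be uniformly random. Except with probability $\mathrm{poly}(\lambda)/2^\lambda$, every drawn input differs from all inputs queried before it. On such fresh inputs, a circuit passes with probability $2^{-\lambda}$. So we accept with negligible probability, contradicting pseudorandomness. □

## 7 RELATED PROBLEMS

Our constructions contain linearly many feedback components. We now show that this number controls the exponential cost of equivalence testing.

For this we extend statements to sets: $(X,Y\mid Z)$ holds in a DMG if $(x,y\mid Z)$ holds for all $x\in X$ and $y\in Y$. The model of every DMG is then a *compositional graphoid* [Sadeghi and Lauritzen, 2014, Theorem 1]. That is, it satisfies symmetry, decomposition, weak union, contraction, intersection and composition.

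Call a statement $(x,y\mid A\setminus\{x,y\})$ *basic* for $G$ if it holds in $G$ and $A=An_G(\{x,y\}\cup S)$ for a possibly empty union $S$ of feedback components of $G$. The following theorem extends to graphs with feedback the equivalence of the pairwise and global Markov properties that Sadeghi and Lauritzen [2014] proved for a class containing MAGs.

**Theorem 7.1.** *Let $G$ and $G'$ be DMGs on $V$. If all basic statements of $G$ hold in $G'$, then every statement that holds in $G$ holds in $G'$.*

*Proof.* Write $[x,y;A]$ if $(x,y\mid A\setminus\{x,y\})$ holds in $G'$. We claim that $[x,y;A]$ is true whenever $A$ is ancestral in $G$ and $x,y$ are nonadjacent in $H_G(A)$. This suffices. For graphoids, the pairwise Markov property of an undirected graph implies the global one [Pearl and Paz, 1987]. So all separations in $H_G(A)$ then hold in $G'$, and Fact 2.1 applies.

We use induction on $|A|$. Call $z\in A$ a *sink* if it has no child in $A$. Then $A\setminus\{z\}$ is ancestral, and the neighbors of $z$ in $H_G(A)$ form a clique. For fixed $A$, we treat the pairs $\{x,y\}$ in decreasing order of the number of sinks they contain.

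Every vertex of $A$ is an ancestor of a sink or of a feedback component within $A$. So if there is no sink outside $\{x,y\}$, the statement is basic and we are done. Otherwise let $z\notin\{x,y\}$ be a sink. It cannot be adjacent to both $x$ and $y$; say it is nonadjacent to $x$. Put $R=A\setminus\{x,y,z\}$. By induction on $A\setminus\{z\}$, the statement $(x,y\mid R)$ holds in $G'$.

- If $y$ is a sink, induction on $A\setminus\{y\}$ gives $(x,z\mid R)$. Composition yields $(x,\{y,z\}\mid R)$.
- If $y$ is not a sink, the pair $\{x,z\}$ has been treated already, so $(x,z\mid R\cup\{y\})$ holds in $G'$. Contraction yields $(x,\{y,z\}\mid R)$.

In both cases, weak union gives $[x,y;A]$. □

**Corollary 7.2.** *Consider DMGs with at most $k$ feedback components.*

*(a) Markov equivalence can be decided in time $O(2^kn^4)$.*

*(b) Under the Exponential Time Hypothesis, it cannot be decided in time $2^{o(k)}n^{O(1)}$.*

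*(c) Two such DMGs that are $r$-bounded are Markov equivalent if they agree on all statements of order at most $r(k+2)$. For fixed $r$ and $k$, polynomially many tests thus determine the equivalence class.*

*Proof.* (a) Each graph has $O(2^kn^2)$ candidates for basic statements. We evaluate each candidate in both graphs and apply Theorem 7.1 in both directions. By Fact 2.1, one evaluation takes time $O(n^2)$, using a search in the incidence graph of vertices and district cliques.

(b) By the sparsification lemma [Impagliazzo et al., 2001], the hypothesis excludes time $2^{o(M)}$ for 3-SAT with $M$ clauses. Replacing the occurrences of each variable by copies linked in a cycle of implications gives a formula as in Theorem 5.3 with $O(M)$ clauses. The resulting graphs have $O(M)$ vertices.

(c) All vertices of a feedback component have the same ancestors. So the set $A$ of a basic statement has at most $r(k+2)$ elements. □

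## 8 CONCLUSIONS

Feedback and latent confounding are each tractable for constraint-based methods on sparse graphs. We showed that, under $m$-separation, their combination is not. A single identifiable arrowhead can cost $2^{\Omega(n)}$ queries, even if every wrong proposal is answered with an adversarially chosen counterexample. Markov equ
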